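# The price of overfitting in high-dimensional $k$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the error exponent of $k$-means with $L\ge K$ clusters on a mixture of $K$ spherical Gaussians, in arbitrary dimension $d$. The exponent is an explicit function of the center separations, the true cluster sizes and the sizes of the smallest fitted clusters. It gives a sharp criterion for recovering a perfect refinement of the true labels. In the symmetric model with $K<L=n^{o(1)}$, overfitted $k$-means attains the information-theoretic threshold of the well-specified problem if and only if $dL=o(n\log n)$. The proof uses a leave-one-out argument that needs no stability of the minimizer.

## 1 Introduction

The $k$-means problem asks for a partition $P$ of the data $x_1,\dots,x_n\in\mathbb R^d$ into $L$ nonempty cells that minimizes
$$Q(P)=\sum_{D\in P}Q(D),\qquad Q(D)=\sum_{i\in D}\|x_i-\bar x_D\|^2, \tag{1}$$
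where $\bar x_D$ is the mean of cell $D$. The true number of clusters $K$ is rarely known, and one often takes $L>K$. The goal is then a *refinement* of the truth, meaning that no cell mixes two true clusters.

Zhang and Amini [18] proved that constant-factor approximations to (1) have this property when the true centers are far apart relative to the cluster radii. For a Gaussian mixture with identity covariance and center separation $\delta$, their results require $\delta^2\gtrsim d$ and bound the misclassification rate by $O(d/\delta^2)$.

Much more is known when $L=K$. The optimal rate is $\exp(-(1+o(1))\delta^2/8)$ in moderate dimension [11, 12], and the threshold for exact recovery is known in every dimension [3, 15]. For $d=n$, that threshold is $\delta^2\sim8\log n$, while the overfitted guarantee needs $\delta^2\gtrsim n$. How much of this gap is caused by overfitting?

We answer this question for the minimizer of (1), with matching upper and lower bounds on the error exponent. When $d=n$ and $L$ is fixed, overfitting costs nothing. When $d\gg n\log n$, a single extra center raises the required $\delta^2$ in the symmetric model by a factor of at least $\sqrt{3/2}$.

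**Related work.** Besides [18], the closest result is that of Even, Giraud and Verzelen [6]. For exact $k$-means with $L=K$, they bound the error by $\exp(-c\min\{\delta^2,n\delta^4/(dK)\})$; see [7] for a semidefinite relaxation. Extra centers have been studied as an aid to EM [4] and in connection with local minima [16]. Levrard [10] points out the difficulty of even locating the optimal centers when $L>K$. Lederman et al. [9] study a point's influence on its own centroid in high dimension, an effect our insertion formulas also account for. We know of no earlier sharp exponent or threshold for $L>K$ in high dimension.

## 2 Main results

We observe
$$x_i=\xi_{z_i}+w_i,\qquad w_i\overset{\text{iid}}\sim N(0,I_d),\qquad i\in[n], \tag{2}$$
with deterministic labels $z_i\in[K]$. Let $G_k=\{i:z_i=k\}$, $n_k=|G_k|$, $\delta_{jk}=\|\xi_j-\xi_k\|$ and $\delta=\min_{j\ne k}\delta_{jk}$. We fix $K\ge2$ and $\pi_{\min}>0$, and assume $n_k\ge\pi_{\min}n$. The centers, $d$ and $L$ may depend on $n$. We write "w.h.p." for "with probability tending to one".

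Let $\hat P$ be the almost surely unique minimizer of (1), and let $k(D)$ be the most frequent true label in $D$, with ties broken by index. The misclassification rate is
$$\mathrm{Miss}=\frac1n\sum_{D\in\hat P}|D\setminus G_{k(D)}|.$$
Thus $\hat P$ is a *perfect refinement* exactly when $\mathrm{Miss}=0$. Define
$$s_{jk}(m)=\frac{\delta_{jk}^4}{\delta_{jk}^2+d/n_j+d/m},\qquad \hat S=\min_{D\in\hat P}\ \min_{j\ne k(D)}s_{j,k(D)}(|D|),\qquad S=\frac{\delta^4}{\delta^2+dL/n}.$$

**Assumption 1.** $K\le L\le n/2$ and $S/\log L\to\infty$.

**Theorem 1.** *There is a constant $C=C(K,\pi_{\min})$ such that, under Assumption 1, the following hold w.h.p. for each fixed $\varepsilon\in(0,1)$.*

*(a) Every $D\in\hat P$ satisfies $d/|D|\le C(dL/n+\log L)$, and $\hat S\ge S/C$.*

*(b) $\mathrm{Miss}\le\exp(-(1-\varepsilon)\hat S/8)$.*

*(c) If $\hat S\le(8-\varepsilon)\log n$, then $\mathrm{Miss}\ge\exp(-(1+\varepsilon)\hat S/8)$.*

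In particular, perfect refinement has a sharp transition at $\hat S=8\log n$. Part (a) turns this into deterministic conditions.

**Corollary 1.** *Let $K\le L\le n/2$.*

*(a) If $dL/n+\log L=o(\delta^2)$, then Theorem 1(b, c) holds with $\delta^2$ in place of $\hat S$.*

*(b) If $\delta^2\big/\big(\log n+\sqrt{dL\log n/n}\big)\to\infty$, then $\hat P$ is a perfect refinement w.h.p.*

Call the model *symmetric* if all $n_k$ equal $n/K$ and $\delta_{jk}=\delta$ for all $j\neq k$. Put
$$\bar\delta^2(\ell)=4\log n\left(1+\sqrt{1+\frac{(K+\ell)\,d}{2n\log n}}\right).$$
Then $\bar\delta^2(K)$ is the information-theoretic threshold for exact recovery found by Chen and Yang [3]. We say that *overfitting is free* if $\hat P$ is a perfect refinement w.h.p. whenever $\delta^2\ge\alpha\bar\delta^2(K)$ for some fixed $\alpha>1$.

**Corollary 2.** *Consider the symmetric model with $L\ge K$ and $\log L=o(\log n)$, and fix $\alpha>0$.*

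*(a) If $\alpha<1$ and $\delta^2=\alpha\bar\delta^2(K\lceil L/K\rceil)$, then w.h.p. $\hat P$ is not a perfect refinement.*

*(b) If $\alpha>1$ and $\delta^2\ge\alpha\bar\delta^2(CL)$, then w.h.p. $\hat P$ is a perfect refinement.*

*(c) For $L>K$, overfitting is free if and only if $dL=o(n\log n)$.*

## 3 Discussion

The surplus centers fit noise, and the main task is to show that they do not align with the noise of individual observations. A bound uniform over all partitions cannot show this. For each $i$, a suitable half of the sample has a noise average whose inner product with $w_i$ is of order $\sqrt d$. The usual leave-one-out method, as in [17], shows that deleting $x_i$ barely moves the estimator. There is no reason to expect this of a partition of pure noise.

We instead use the following observation. Suppose that the near-optimal partitions of the other $n-1$ points offer a large gain to one new point. Then they offer about $\sqrt q$ times that gain to $q$ new points placed in a common cell. Exchangeability shows that $q$ new points gain little, which limits the original gain. Comparing systems that differ by a block of variables is an idea from the cavity method [1, 14]. Here it yields a tail bound with the sharp constant.

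Theorem 1 concerns the global minimizer, which is hard to compute in the worst case. It cannot extend to all constant-factor approximations. If $\max_{j,k}\delta_{jk}^2=o(d)$, then Lemma 2(a) below shows that *every* partition into $L$ cells has cost $(1+o(1))(n-L)d$.

Two questions remain open. First, when $dL/n\gtrsim\log L$ we determine the smallest cell size only up to a constant factor, which is why Corollary 2(b) contains $C$. Second, we do not treat $S=O(\log L)$, so the converse for perfect refinement is limited to $L=n^{o(1)}$.

## 4 Connection to the well-specified case

For $L=K$, the cell with label $k$ has $(1+o(1))n_k$ points. Theorem 1 then gives the exponent of [15] for two symmetric components, and the threshold of [3]. Assumption 1 is the separation condition of [6], with $L$ in place of $K$ and a diverging constant.

The denominator of $s_{jk}(m)$ is approximately the squared distance between the mean of the *whole* true cluster $j$ and the centroid of *one* cell of size $m$ in cluster $k$. The reason is that a point is misclassified when a single foreign cell beats all the cells of its own cluster. Splitting a cluster therefore leaves its own points equally safe, at the level of exponents, but exposes the points of the other clusters.

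## 5 Proof of Theorem 1

### 5.1 Preliminaries

Constants $c,C$ depend only on $K$ and $\pi_{\min}$, and $n$ is large. All $o(\cdot)$ bounds are deterministic and uniform over indices, sets and partitions. An *admissible sample* $I$ consists of between $n-1$ and $2n$ independent observations from (2), with deterministic labels and at least $\pi_{\min}n-1$ points in each class.

For $A\subset I$, let $w_A=\sum_{i\in A}w_i$, and let $\bar w_A$ and $\bar\xi_A$ be the averages of $w_i$ and $\xi_{z_i}$ over $A$. Let $\Pi$ be the orthogonal projection onto the span of the differences $\xi_j-\xi_k$. Write $y^\perp=y-\Pi y$ and $d'=d-\operatorname{rank}\Pi$. For $0<a\le2n$, set
$$R(a)=\log\frac{2en}a,\qquad\varphi(a)=R(a)+\sqrt{\frac{dR(a)}a},\qquad\psi(a)=a\varphi(a),\qquad b=\varphi(n/L).$$
The function $\varphi$ is decreasing, and $\psi$ is increasing and concave. Hence $\sum_{D\in P}\psi(|D|)\le2nb$ for every partition $P$ of $I$ into at most $L$ cells. Assumption 1 gives
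$$b=o(\delta^2).$$

**Lemma 1.** *On an event $\Omega(I)$ of probability at least $1-n^{-5}$, all nonempty $A,D\subset I$ with $a=|A|\le|D|$ satisfy*
$$\Big|\langle\bar w_A,\bar w_D\rangle-\frac{d\,|A\cap D|}{|A||D|}\Big|\le C\varphi(a),\qquad\|\Pi\bar w_A\|^2\le CR(a).$$
*If also $a\le d'$, the singular values of the matrix with rows $(w_i^\perp)_{i\in A}$ are within $C\sqrt{aR(a)}$ of $\sqrt{d'}$.*

We use the normalized cost
$$H(D)=Q(D)-\sum_{i\in D}\|w_i\|^2+d,\qquad H(P)=\sum_{D\in P}H(D).$$
Let $\Phi(I)$ be the minimum of $H$ over partitions of $I$ into $L$ cells. The minimizer is the same as for $Q$. Put $W_k(D)=\sum_{i\in D}\|\xi_{z_i}-\xi_k\|^2$ and $W(D)=W_{k(D)}(D)$.

**Lemma 2.** *The following hold on $\Omega(I)$.*

*(a) $W(D)/(2K)-C\psi(|D|)\le H(D)\le2W(D)+C\psi(|D|)$.*

*(b) Let $A\subset G_j$ and $D$ be disjoint, with sizes $a,m\ge1$. Put $\zeta=\bar\xi_D-\xi_j$ and $\kappa=m/(m+a)$. Then*
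$$H(D\cup A)-H(D)=a\kappa\big(\|\zeta\|^2+2\langle\zeta,\bar w_D\rangle\big)-2\kappa\langle w_A,\bar x_D-\xi_j\rangle+O\big(a\varphi(a+m)\big), \tag{3}$$
$$\big|H(D\cup A)-H(D)-a\kappa\|\zeta\|^2\big|\le\tfrac12a\kappa\|\zeta\|^2+C\psi(a). \tag{4}$$

**Lemma 3.** *(a) On $\Omega(I)$, let $P$ partition $I$ into $L'\le L$ cells. There are $h_i\ge0$ with $\sum_ih_i\le Cnb$ such that every set $I\setminus A$ of size at least $L'$ has a partition into $L'$ cells of normalized cost at most $H(P)+\sum_{i\in A}h_i$.*

*(b) If $B\subset I$ is a deterministic set of bounded size, then $\Phi(I\setminus B)\le\Phi(I)+\delta\sqrt b$ w.h.p.*

Call $D$ *$k$-regular* if $W_k(D)\le C_1b|D|$ and $\varphi(|D|)\le C_1b$. Call it *regular* if this holds for some $k$.

**Lemma 4.** *For a suitable constant $C_1$, with probability at least $1-n^{-4}$, every cell $D$ of the optimal partition of $I$ is $k(D)$-regular. If $|D|\ge2$, it remains so after any one point is deleted.*

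A disjoint union of $k$-regular sets is $k$-regular. On $\Omega(I)$, a $k$-regular set satisfies
$$\|\Pi(\bar x_D-\xi_k)\|^2=O(b),\qquad\|\bar x_D-\xi_k\|^2=\frac d{|D|}+O(b),\qquad|D\setminus G_k|=o(|D|). \tag{5}$$
In particular, the cells of $\hat P$ with label $k$ contain $(1+o(1))n_k$ points in total.

**Proof of part (a).** The first bound is clear if $|D|\ge n/L$. Otherwise $R(|D|)\ge\log(2eL)$, and it follows from $dR(|D|)/|D|\le C_1^2b^2$. The bound on $\hat S$ follows since $\log L=o(\delta^2)$. ∎

### 5.2 Reduction to large cells

Suppose first that $\varphi(1)\le c_1\delta^2$, where $c_1$ is a small constant. By (4) and Lemma 4, removing a misclassified point from its cell lowers $H$ by at least $\delta^2/8-C\varphi(1)$. Inserting it into a cell of its own label costs at most $C(b+\varphi(1))$. Optimality forces $\mathrm{Miss}=0$. Moreover,
$$1/\hat S\le\delta^{-2}+2d\delta^{-4}\le(c_1+2c_1^2)/\log n,$$
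so $\hat S>8\log n$. Parts (b) and (c) hold in this case.

From now on assume $\varphi(1)>c_1\delta^2$. Since $\varphi(1)\le\psi(|D|)$, every regular set has size at least $c_1\delta^2/(C_1b)\to\infty$. Let $D$ be $k$-regular, and let $A\subset G_j$ be disjoint from $D$ and of bounded size $a$. Then (3) becomes
$$H(D\cup A)-H(D)=a\delta_{jk}^2-2\kappa\langle w_A,\bar x_D-\xi_j\rangle+o(\delta_{jk}^2+\delta^2),\qquad\kappa=\frac{|D|}{|D|+a}\to1, \tag{6}$$
where $\delta_{jj}=0$.

Let $i\in G_j$. Suppose the optimal partition of $I\setminus i$ has $L_j$ cells with label $j$, with union $U$. Define
$$v(I\setminus i)=\frac{|U|}{|U|+L_j}(\bar x_U-\xi_j),$$
or zero if $L_j=0$. This vector is independent of $w_i$. Insert $i$ into each of these cells $D$ in turn, and average (6) with weights proportional to $|D|+1$. On $\Omega(I)$ and the event of Lemma 4 for $I\setminus i$, this gives
$$\Phi(I)-\Phi(I\setminus i)\le-2\langle w_i,v(I\setminus i)\rangle+o(\delta^2). \tag{7}$$
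Finally, for a partition $P$ of $[n]\setminus i$ into $L$ cells, write $e(P)=H(P)-\Phi([n]\setminus i)\ge0$.

### 5.3 The upper bound

Fix $j\ne k$. For $i\in G_j$, let $\mathcal E_i(s)$ be the event that $i$ lies in a cell $E\in\hat P$ with $k(E)=k$ and $s_{jk}(|E|)\ge s$.

**Proposition 1.** *Fix $\varepsilon\in(0,1)$ and a sequence $s_0\to\infty$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G)\to1$ such that, for all $i\in G_j$ and $s\ge s_0$,*
$$\mathbb P\big(\mathcal G\cap\mathcal E_i(s)\big)\le6e^{-(1-\varepsilon)s/8}.$$

*Proof.* Put $\gamma=\delta_{jk}^2$, $\sigma=\gamma/\sqrt s=o(\gamma)$, $\eta=\varepsilon/6$ and $q=\lceil16(1+6/\eta)^2\rceil$. Draw a set $B$ of $q$ new points from class $k$. Let $I=[n]\cup B$ and $g=w_B/\sqrt q\sim N(0,I_d)$.

Let $\mathcal A$ be the event on which:

- $\Omega(I)$ holds;
- the conclusion of Lemma 4 holds for $[n]$, and for $[n]\setminus i$ and $I\setminus i$ for every $i$;
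- $\Phi([n])\le\Phi(I)+\delta\sqrt b$.

By Lemmas 1, 3 and 4, $\mathbb P(\mathcal A)\to1$. Hence $\mathcal G=\{\mathbb P(\mathcal A\mid x_1,\dots,x_n)\ge0.9\}$ also holds w.h.p.

*Step 1: the leave-one-out function.* Fix $i$, and let $v=v([n]\setminus i)$ and $u_D=\frac{|D|}{|D|+1}(\bar x_D-\xi_j)$. An *option* is a pair $(P,D)$ in which $P$ partitions $[n]\setminus i$ into $L$ cells, $D\in P$ is $k$-regular, and $\|u_D-v\|\le(1+\eta)\sigma$. Set
$$\Lambda(w)=\max_{\text{options}}\big\{2\langle w,u_D-v\rangle-e(P)\big\},$$
with $\max\emptyset=-\infty$. This function is determined by $(x_l)_{l\in[n]\setminus i}$. When an option exists, it is $2(1+\eta)\sigma$-Lipschitz. Let $\mu$ be its median under $N(0,I_d)$.

Given $x_1,\dots,x_n$, the event
$$\mathcal F=\big\{\Lambda(g)\ge\mu,\ \ |\langle g,\xi_k-\xi_j\rangle|\le3\sqrt\gamma,\ \ |\langle g,v\rangle|\le3\|v\|\big\}$$
has probability at least $0.49$. Therefore
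$$\mathbb P(\mathcal G\cap\mathcal E_i(s))\le3\,\mathbb P(\mathcal E_i(s)\cap\mathcal A\cap\mathcal F). \tag{8}$$
We work on the event on the right.

*Step 2: misclassification makes $\Lambda(w_i)$ large.* Let $D=E\setminus i$. By definition of $\mathcal E_i(s)$, we have $\sigma^2\ge\gamma+d/n_j+d/|E|$. By (5) and Lemma 1,
$$\|u_D\|^2\le\gamma+\frac d{|D|}+o(\gamma),\qquad\|v\|^2\le(1+o(1))\frac d{n_j}+o(\gamma),\qquad\langle u_D,v\rangle\ge-o(\gamma).$$
So deleting $i$ from $\hat P$ produces an option. By (6),
$$\Phi([n])-\Phi([n]\setminus i)\ge\gamma-\Lambda(w_i)-2\langle w_i,v\rangle-o(\gamma). \tag{9}$$
Comparison with (7) gives $\Lambda(w_i)\ge(1-\eta)\gamma$. If $\mu\le\eta\gamma$, it follows that
$$\Lambda(w_i)-\mu\ge(1-2\eta)\gamma. \tag{10}$$

*Step 3: the case of a large median.* Suppose $\mu>\eta\gamma$, and let $(P,D)$ now be an option attaining $\Lambda(g)$. Both $\sqrt\gamma$ and $\|v\|$ are at most $2\sigma=o(\gamma)$. Hence, on $\mathcal F$,
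$$\frac{2|D|}{|D|+1}\langle g,\bar x_D-\xi_k\rangle\ge e(P)+\frac\mu2.$$
Insert all of $B$ into $D$. Since $w_B=\sqrt q\,g$, (6) gives
$$\Phi(I\setminus i)-\Phi([n]\setminus i)\le e(P)-\frac{\sqrt q}2\Big(e(P)+\frac\mu2\Big)+o(\gamma)\le-\frac{\sqrt q\,\mu}4+o(\gamma).$$
Let $v'=v(I\setminus i)$, which also has norm at most $2\sigma$. By (7) and the definition of $\mathcal A$,
$$\Phi([n])-\Phi(I\setminus i)\le-2\langle w_i,v'\rangle+o(\gamma).$$
Add the last two displays and compare with (9). This yields
$$\Lambda(w_i)-\mu+2\langle w_i,v-v'\rangle\ge(\sqrt q/4-1)\mu\ge6\gamma.$$
So either (10) holds, or
$$\langle w_i,v-v'\rangle\ge2\gamma\quad\text{and}\quad\|v-v'\|\le4\sigma. \tag{11}$$

*Step 4: tail bounds.* The objects $\Lambda,\mu,v,v'$ are independent of $w_i$. By Gaussian concentration about the median, the probability that an option exists and (10) holds is at most
$$\exp\Big(-\frac{(1-2\eta)^2}{(1+\eta)^2}\cdot\frac s8\Big)\le e^{-(1-\varepsilon)s/8}.$$
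The probability of (11) is at most $e^{-s/8}$. Now apply (8). ∎

**Proof of part (b).** Take $s_0=\lfloor S/C\rfloor$. By Proposition 1 and Markov's inequality, the probability that $\mathcal G$ holds and more than $ne^{-(1-2\varepsilon)s/8}$ of the events $\mathcal E_i(s)$ occur is at most $6e^{-\varepsilon s/8}$. The sum over all pairs $(j,k)$ and all integers $s\ge s_0$ tends to zero.

By part (a), we may therefore take $s=\lfloor\hat S\rfloor$. This counts every misclassified point, so w.h.p.
$$\mathrm{Miss}\le K^2e^{-(1-2\varepsilon)(\hat S-1)/8}.$$
Since $\varepsilon$ is arbitrary and $\hat S\ge s_0\to\infty$, part (b) follows. ∎

### 5.4 The lower bound

We will show that a partition with too few errors can be improved by moving one point into a foreign cell.

**Lemma 5.** *There is $\varepsilon_n\to0$ such that, uniformly in $i$, the following event $\mathcal T_i$ has probability $1-o(1)$: for every partition $P$ of $[n]\setminus i$ into $L$ cells and every regular $D\in P$,*
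$$|\langle w_i^\perp,\bar w_D\rangle|\le e(P)/4+\varepsilon_n\delta^2.$$

**Lemma 6.** *Let $0<\eta\le1/8$, and let $y_1,\dots,y_N\in\mathbb R^{d'}$ have a Gram matrix with all eigenvalues in $[(1-\eta)d',(1+\eta)d']$. If $u$ is uniform on the unit sphere and $t\ge t_0(\eta)$, then*
$$\mathbb P\big(\max_i\langle y_i,u\rangle\le t\big)\le3\exp\big(-\tfrac12Ne^{-(1+5\eta)t^2/2}\big).$$

**Proof of part (c).** Put $\eta=\varepsilon/320$ and $M_s=ne^{-(1+40\eta)s/8}$. We consider integers $s$ with $s_0\le s\le(8-\varepsilon)\log n$. For these, $M_s\ge n^{\varepsilon^2/64}$. It suffices to show that w.h.p. there is no such $s$ with
$$\lfloor\hat S\rfloor=s\quad\text{and}\quad n\,\mathrm{Miss}\le M_s. \tag{12}$$

*Step 1: a rotation argument.* A *frame* consists of an integer $s$ as above, a pair $j\ne k$, a labeling $z'$ that differs from $z$ in at most $M_s$ places, and positive integers $L_1,\dots,L_K$ with sum $L$. Given a frame, partition each group $\{i:z_i'=l\}$ optimally into $L_l$ cells. We discard frames for which this is impossible.

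Let $U$ be group $j$, and let $D_*$ be the smallest cell of group $k$, with ties broken by index. Write
$$m=|D_*|,\qquad\kappa=\frac m{m+1},\qquad\beta=\bar x_{D_*}-\bar x_U,\qquad y_i=x_i-\bar x_U.$$
Moving $i\in U$ from its cell $E$ to $D_*$ changes the cost $Q$ by
$$\Delta_i=\alpha_i-2\kappa\langle y_i^\perp,\beta^\perp\rangle,\qquad\alpha_i=\kappa\big(\|y_i\|^2+\|\beta\|^2-2\langle\Pi y_i,\beta\rangle\big)-Q(E)+Q(E\setminus i).$$
When $\beta^\perp\ne0$, call $(T,t)$ a *certificate* if $T\subset U$, $t\ge t_0(\eta)$, the vectors $(y_i^\perp)_{i\in T}$ satisfy the Gram condition of Lemma 6, and
$$\max_{i\in T}\alpha_i\le2\kappa t\|\beta^\perp\|,\qquad|T|e^{-(1+5\eta)t^2/2}\ge M_se^{\eta s}.$$

Fix a frame. The vectors $x_i^\perp$, $i\in U$, are i.i.d. isotropic Gaussians, independent of the rest of the data. The law of the data is therefore unchanged if we apply one Haar orthogonal transformation of $\ker\Pi$ to all the $y_i^\perp$, $i\in U$, keeping $\bar x_U$ fixed. This transformation preserves the partition, $\beta$, all the $\alpha_i$ and the set of certificates. By Lemma 6,
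$$\mathbb P(\text{a certificate exists, and }\Delta_i\ge0\text{ for all }i\in U)\le3\exp(-M_se^{\eta s}/2).$$
For each $s$ there are at most $K^2n^K(eKn/M_s)^{M_s}\le e^{CsM_s}$ frames. By a union bound, w.h.p. the displayed event occurs for no frame.

Under (12), $\hat P$ arises from a frame: take its majority labeling, its cell counts, and a pair $(j,k)$ attaining $\hat S$. All $\Delta_i$ are nonnegative by optimality. So w.h.p. *this frame has no certificate*. We work with this frame below.

*Step 2: many points have small $\alpha_i$.* Put $\gamma=\delta_{jk}^2$. Let $\tau$ range over the multiples of $\eta$ in $[0,1/2]$, together with $1/2+\eta$. Define
$$Z_\tau=\{i\in G_j:\|\Pi w_i-\tau(\xi_k-\xi_j)\|\le1\}.$$
For a fixed pair $(j,k)$, the points of $G_j$ belong to $Z_\tau$ independently, with probability
$$p_\tau\ge c\exp\big(-(\tau\sqrt\gamma+1)^2/2\big).$$
The event $\mathcal T_i$ is independent of $\Pi w_i$. Binomial concentration and Markov's inequality show that w.h.p.
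$$\#\{i\in Z_\tau:\mathcal T_i\text{ holds}\}\ge n_jp_\tau/2 \tag{13}$$
for all of the finitely many $(j,k,\tau)$ with $np_\tau\ge n^{\varepsilon^2/64}$. We may also assume $\Omega([n])$, and the conclusion of Lemma 4 for $[n]$ and every $[n]\setminus i$.

We claim that every $i\in Z_\tau\cap U$ for which $\mathcal T_i$ holds satisfies
$$\Delta_i=(1-2\tau+o(1))\gamma,\qquad\alpha_i=(1-2\tau+o(1))\gamma. \tag{14}$$
Indeed, $\|\Pi w_i\|\le2\sqrt\gamma$. By (5), (6) and $\mathcal T_i$, inserting $i$ into a $j$-regular cell of any partition $P$ of $[n]\setminus i$ into $L$ cells changes $H$ by at most $e(P)/2+o(\gamma)$ in absolute value. Apply this to the optimal partition of $[n]\setminus i$, and to the partition $P_i$ obtained by deleting $i$ from $\hat P$. We get
$$e(P_i)/2-o(\gamma)\le\Phi([n])-\Phi([n]\setminus i)\le o(\gamma).$$
Thus $e(P_i)=o(\gamma)$. It follows that $H(E)-H(E\setminus i)=o(\gamma)$, and that $\langle w_i^\perp,\bar w_D\rangle=o(\gamma)$ for all $D\in P_i$. Applying (6) to $D_*$ gives the first half of (14).

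Averaging over the cells of $U\setminus i$, and using $\|w_i^\perp\|^2=d+O(\varphi(1))$ and $\varphi(1)\le\psi(|U|)$, gives $\langle w_i^\perp,\bar w_U\rangle=d/|U|+o(\gamma)$. Lemma 1 gives $\|\bar w_U^\perp\|^2=d/|U|+O(b)$ and $\langle\bar w_U^\perp,\bar w_{D_*}^\perp\rangle=O(b)$. Hence
$$\langle y_i^\perp,\beta^\perp\rangle=\langle w_i^\perp-\bar w_U^\perp,\ \bar w_{D_*}^\perp-\bar w_U^\perp\rangle=o(\gamma),$$
which proves the second half.

*Step 3: the contradiction.* Let $\sigma^2=\gamma+d/n_j+d/m$ and $\lambda=\gamma/\sigma^2$, so that $\hat S=\lambda\gamma$.

Suppose $\lambda\ge1-\eta$, and take $\tau=1/2+\eta$. Then $\tau^2\gamma/2\le(1+6\eta)\hat S/8$, so $n_jp_\tau/2>M_s$. By (12), some point counted in (13) lies in $U$. By (14) it has $\Delta_i<0$, which contradicts optimality.

Suppose instead that $\lambda<1-\eta$. Let $\tau$ be the largest multiple of $\eta$ not exceeding $\lambda/2$. Then $p_\tau\ge e^{-\lambda s/8-o(s)}$. By (12)–(14), there is $T\subset U$ with
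$$|T|=\lceil ne^{-(\lambda+\eta)s/8}\rceil,\qquad\max_{i\in T}\alpha_i\le(1-\lambda+3\eta)\gamma.$$
Set $t^2=(1-\lambda+16\eta)s/4$, which tends to infinity. We check that $(T,t)$ is a certificate.

Lemma 1 gives $\|\beta^\perp\|^2=d/m+d/|U|+O(b)=(1+o(1))(1-\lambda)\sigma^2$. Since
$$\frac{(1-\lambda+3\eta)^2}{1-\lambda}\le1-\lambda+15\eta,$$
we have $\alpha_i\le2\kappa t\|\beta^\perp\|$ on $T$. Also,
$$|T|e^{-(1+5\eta)t^2/2}\ge ne^{-(1+23\eta)s/8}\ge M_se^{\eta s}.$$

It remains to check the Gram condition. Regularity of $D_*$ gives $R(m)\sigma^2\le C(b\gamma+b^2)=o(\gamma^2)$. So $R(m)=o(s)$ and $m\ge ne^{-o(s)}$. Since $\eta\gamma\le(1-\lambda)\sigma^2\le Cd/m$, we have $d\ge m$. Therefore $|T|R(|T|)=o(d)$ and $|T|=o(n)$.

By Lemma 1, the matrix with rows $(w_i^\perp)_{i\in T}$ has all singular values $(1+o(1))\sqrt{d'}$. Subtracting $\bar w_U^\perp$ from each row changes them by at most
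$$\sqrt{|T|}\,\|\bar w_U\|\le C\sqrt{|T|(1+d/n)}=o(\sqrt d).$$
Thus $(T,t)$ is a certificate, contrary to Step 1. ∎

## 6 Remaining proofs

*Proof of Corollary 1.* Assumption 1 holds in both parts. In (a), Theorem 1(a) gives $d/n_j+d/|D|=o(\delta^2)$ for all cells. Every label occurs as some $k(D)$, so $\hat S=(1+o(1))\delta^2$. In (b), $S/\log n\to\infty$, and Theorem 1(a, b) gives $\mathrm{Miss}<1/n$. ∎

*Proof of Corollary 2.* Let $f_\ell(x)=x^2/(x+(K+\ell)d/n)$. Then $f_\ell(\bar\delta^2(\ell))=8\log n$, and $f_\ell(\alpha x)/f_\ell(x)$ lies between $\alpha$ and $\alpha^2$. In (a) and (b) we thus have $S\gtrsim\log n$, so Assumption 1 holds.

For (a), some label has at least $\lceil L/K\rceil$ cells, of total size $(1+o(1))n/K$. Hence $\hat S\le(8\alpha+o(1))\log n$, and Theorem 1(c) gives $\mathrm{Miss}>0$. For (b), Theorem 1(a) gives $\hat S\ge(8\alpha-o(1))\log n$, so $\mathrm{Miss}<1/n$.

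For (c), if $dL=o(n\log n)$, then $\bar\delta^2(CL)\sim\bar\delta^2(K)$ and (b) applies. Otherwise $dL/(n\log n)$ is bounded away from zero along a subsequence. Since $(K+L)/(2K)\ge1+1/(2K)$, the ratio $\bar\delta^2(K\lceil L/K\rceil)/\bar\delta^2(K)$ exceeds some constant greater than one along it. Apply (a) with $\alpha$ close to one. ∎

## 7 Proofs of the lemmas

We use the following standard facts.

- **(F1)** $\mathbb P(|\chi_r^2-r|\ge2\sqrt{rx}+2x)\le2e^{-x}$ [8].
- **(F2)** For $a\le r$, the singular values of an $a\times r$ standard Gaussian matrix are within $\sqrt a+\sqrt{2x}$ of $\sqrt r$, except with probability $2e^{-x}$ [5].
- **(F3)** An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$. A one-sided deviation of size $x$ from its mean, or from its median, has probability at most $e^{-x^2/(2\ell^2)}$ [2].
- **(F4)** If $N$ jointly Gaussian centered variables have pairwise $L^2$ distances at least $\rho$, their expected maximum is at least $c\rho\sqrt{\log N}$ (Sudakov's inequality; see [2]).
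- **(F5)** The empirical distribution function of $N$ i.i.d. variables is uniformly within $x$ of the true one, except with probability $2e^{-2Nx^2}$ [13].

*Proof of Lemma 1.* There are at most $e^{aR(a)}$ sets of size $a$, and $aR(a)\ge\log(2en)$. Apply (F1) and (F2) with $x=8aR(a)$ and take a union bound. This gives the claims about $\Pi\bar w_A$ and the singular values, as well as $\big|\|w_A\|^2-da\big|\le Ca\psi(a)$.

If $|D'|\le a$, the identity
$$2\langle w_A,w_{D'}\rangle=\|w_{A\cup D'}\|^2+\|w_{A\cap D'}\|^2-\|w_{A\setminus D'}\|^2-\|w_{D'\setminus A}\|^2$$
gives $\big|\langle w_A,w_{D'}\rangle-d|A\cap D'|\big|\le Ca\psi(a)$. Split $D$ into at most $2|D|/a$ such sets, sum the bounds, and divide by $a|D|$. ∎

*Proof of Lemma 2.* Let $V=\sum_{i\in D}\|\xi_{z_i}-\bar\xi_D\|^2$ and $D_l=D\cap G_l$. Since $|D_{k(D)}|\ge|D|/K$, the pairwise formula for a variance gives $W(D)/K\le V\le W(D)$. Expanding the square,
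$$H(D)=V+2\sum_l|D_l|\langle\xi_l-\bar\xi_D,\Pi\bar w_{D_l}\rangle+\big(d-|D|\,\|\bar w_D\|^2\big).$$
By Lemma 1, the last two terms have total absolute value at most $V/2+C\psi(|D|)$. This proves (a).

For (b), put $y=\bar x_D-\xi_j=\zeta+\bar w_D$. The identity $Q(D\cup A)=Q(D)+Q(A)+a\kappa\|\bar x_A-\bar x_D\|^2$ gives
$$H(D\cup A)-H(D)=a\kappa\|y\|^2-2\kappa\langle w_A,y\rangle-\frac{a^2}{a+m}\|\bar w_A\|^2.$$
Substitute $\|\bar w_D\|^2=d/m+O(\varphi(m))$ and $\|\bar w_A\|^2=d/a+O(\varphi(a))$. The terms in $d$ cancel. The error is $O\big(a(\psi(m)+\psi(a))/(a+m)\big)=O(a\varphi(a+m))$, which proves (3).

With $t=\min(a,m)$, Lemma 1 gives
$$|2\langle\zeta,\bar w_D\rangle-2\langle\bar w_A,y\rangle|\le\|\zeta\|^2/2+C\varphi(t).$$
Since $a\kappa\le t$ and $\psi(t)\le\psi(a)$, (4) follows. ∎

*Proof of Lemma 3.* Let $D$ have size $m$, and let $A\subset D$ have size $0<a<m$. Put $J(A)=\frac{a(m-a)}m\|\bar x_A-\bar x_{D\setminus A}\|^2$. Projecting onto $\ker\Pi$ and using Lemma 1,
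$$J(A)\ge d-C\psi(\min(a,m-a)). \tag{15}$$
For $i\in D\in P$, let $h_i'=\|w_i\|^2-\|x_i-\bar x_D\|^2-d/m$. We have
$$Q(D)=Q(A)+Q(D\setminus A)+J(A),\qquad\sum_{i\in A}\|x_i-\bar x_D\|^2=Q(A)+\Big(1-\frac am\Big)J(A).$$
Together with (15) and Lemma 2(a), these identities give
$$H(D\setminus A)-H(D)=\sum_{i\in A}h_i'+\frac am(d-J(A))\le\sum_{i\in A}\big(h_i'+C\varphi(m)\big),$$
$$\sum_{i\in A}h_i'=-H(A)+\Big(1-\frac am\Big)(d-J(A))\le C\psi(m).$$
Also $\sum_{i\in D}h_i'=-H(D)\le C\psi(m)$. Hence $\sum_{i\in D}(h_i')_+\le C\psi(m)$.

If a whole cell $D$ is deleted, $H$ changes by $\sum_{i\in D}h_i'$. We then restore the number of cells by splitting a singleton from another cell. By (15), this costs at most $C\psi(1)\le Cm\varphi(m)$. So $h_i=(h_i')_++C\varphi(m)$ satisfies (a).

For (b), apply (a) to the optimal partition. The variables $h_i\mathbf 1_{\Omega(I)}$ are exchangeable within each class, so each has expectation at most $Cb$. Markov's inequality bounds the failure probability by $C|B|\sqrt b/\delta+n^{-5}\to0$. ∎

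*Proof of Lemma 4.* The main task is to exclude very small cells. We do so by showing that the center of such a cell could be used better elsewhere.

*Step 1: a supply of good cells.* We claim that, for a small constant $c_0$, the following holds with probability at least $1-ne^{-cn}$. For each integer $2\le a\le c_0n$ with $\psi(a)\le c_0d$, there are $M=\lfloor\pi_{\min}n/(2a)\rfloor$ disjoint sets $A_r\subset G_1$ of size $a$ with
$$\sum_{r=1}^MH(A_r)\le-c_0M\psi(a). \tag{16}$$

Fix $Ma$ points of $G_1$. Let $F$ be the maximum of $\sum_r\|w_{A_r}\|^2/a$ over their partitions into $M$ sets of size $a$. Then $\min\sum_rH(A_r)=Md-F$.

To bound $\mathbb EF$, reveal the points in $a$ batches of size $M$, and give one point of each batch to each of $M$ bins. Let $u_1,\dots,u_M$ be the noise sums in the bins after $t\ge1$ batches. Assign the next batch $(w_r')$ by the permutation $\rho$ that maximizes $\sum_r\langle w_r',u_{\rho(r)}\rangle$.

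If $c_0$ is small, Lemma 1 gives $\min_{r\ne r'}\|u_r-u_{r'}\|^2\ge2td-Ct\psi(t)\ge td$ with probability at least $1/2$. A greedy packing gives at least $M!/(2^MM^{M/2})\ge e^{cM\log M}$ permutations that pairwise differ in at least $M/2$ places. By (F4), the conditional expectation of the maximum is at least $cM\sqrt{td\log M}$ when the bins are separated as above. It is nonnegative in any case.

Now sum over $t$. Since $\log M\ge R(a)/2$ and $aR(a)\le d$, we obtain $\mathbb EF\ge Md+c'M\psi(a)$, where $c'\in(0,1)$ does not depend on $c_0$. The function $\sqrt F$ is a maximum of norms of orthogonal projections of the noise, so it is 1-Lipschitz. Moreover,
$$\sqrt{Md+c'M\psi(a)-1}-\sqrt{Md+c'M\psi(a)/2}\ge c\sqrt{MaR(a)}\ge c\sqrt n.$$
By (F3), $F\ge Md+c'M\psi(a)/2$ with probability at least $1-e^{-cn}$. Taking $c_0\le c'/2$ and a union bound over $a$ proves the claim.

We now work on this event, on $\Omega(I)$, and on the event of (F5) for the first coordinates of the noise, with $x=n^{-1/3}$. Let $P$ be the optimal partition.

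*Step 2: purity of each cell.* Compare $P$ with any partition into $L$ cells that refines the truth. Lemma 2(a) gives $\sum_{D\in P}W(D)\le Cnb$. So only $o(n)$ points are misclassified, and the cells with label $j$ contain at least $\pi_{\min}n/2$ points. By averaging, one of them, $D_j$, satisfies
$$\|\bar\xi_{D_j}-\xi_j\|^2\le W(D_j)/|D_j|\le Cb.$$
Given $D\in P$, move $D\cap G_j$ to $D_j$ for every $j\ne k(D)$. Optimality, (4) and Lemma 2(a) give
$$W(D)\le C|D|\big(b+\varphi(|D|)\big).$$
It therefore suffices to prove $\varphi(m)\le\Gamma b$ for a constant $\Gamma$, where $m$ is the smallest cell size. Deleting one point from a cell changes the regularity constants by a factor of at most two.

*Step 3: excluding a small cell.* Suppose $\varphi(m)>\Gamma b$ with $\Gamma$ large. The constants below do not depend on $\Gamma$. We have $m\le n/L$, and so $m\le\psi(n/L)/(\Gamma b)\le n/\Gamma$. The cells $D_j$ can therefore be chosen different from the smallest cell. Distribute all its points among them according to their labels. This gives a partition $P'$ into $L-1$ cells with
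$$H(P')\le H(P)+C\psi(m). \tag{17}$$

Let $a=tm$, where $t$ is a large integer constant and $\Gamma\ge t/c_0$. Suppose $\psi(a)\le c_0d$. Apply Lemma 3(a) to $P'$. By (16), some $A_r$ satisfies
$$H(A_r)+\sum_{i\in A_r}h_i\le-c_0\psi(a)+Cab.$$
Making $A_r$ a new cell cannot improve on $P$. Hence $c_0\psi(a)\le C(\psi(m)+ab)\le2C\psi(m)$. On the other hand, $R(m)\le(1+\log t)R(a)$ implies $\psi(a)\ge\sqrt{t/(1+\log t)}\,\psi(m)$. For large $t$, this is a contradiction.

Thus $c_0d<\psi(a)\le t\psi(m)$, which implies $d\le CmR(m)$ and $\varphi(m)\le CR(m)$. It follows that $R(m)\ge c\Gamma\log(2eL)$. In particular $L\le n^{1/4}$ for large $\Gamma$, and (17) gives
$$Q(P')-Q(P)\le d+C\psi(m)\le CmR(m)\le Cn(2eL)^{-c\Gamma/2}. \tag{18}$$

The largest cell of $P'$ has at least $n/(2L)$ points. By (F5), every interval of length $\ell=1/(20KL)$ contains fewer than $n/(8L)$ first coordinates of the data. Sort this cell by first coordinate. Its lowest and highest thirds are then at least $\ell$ apart, so the means of its two halves differ by at least $\ell/2$. Splitting it in half lowers $Q$ by at least $cnL^{-3}$. For large $\Gamma$ this exceeds (18), contradicting the optimality of $P$. ∎

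*Proof of Lemma 5.* Fix a class $k$. Add a set $B$ of nine new points of that class to $[n]\setminus i$, call the result $I$, and put $g=w_B/3$. By Lemma 3(b) and (6), w.h.p. every $P$ and every $k$-regular $D\in P$ satisfy
$$-\delta\sqrt b\le\Phi(I)-\Phi([n]\setminus i)\le e(P)-6\kappa\langle g,\bar x_D-\xi_k\rangle+o(\delta^2).$$
Here $6\kappa\ge4$. Also $\|\Pi g\|\le\delta$ w.h.p., so (5) gives $|\langle\Pi g,\bar x_D-\xi_k\rangle|=o(\delta^2)$. Hence
$$\langle g^\perp,\bar w_D\rangle\le e(P)/4+o(\delta^2).$$
Conditionally on $(x_l)_{l\in[n]\setminus i}$, both $w_i^\perp$ and $-w_i^\perp$ have the law of $g^\perp$. A union bound over the sign and over $k$ finishes the argument. ∎

*Proof of Lemma 6.* Write $u=g/\|g\|$ with $g$ standard Gaussian. Then $\|g\|\le(1+\eta)\sqrt{d'}$, except with probability $e^{-\eta^2d'/2}\le e^{-\eta^2N/2}$.

The vector $(\langle y_i,g\rangle/\sqrt{d'})_i$ has the law of $\sqrt{1-\eta}\,Z+Z'$, where $Z\sim N(0,I_N)$ and $Z'$ is an independent centered Gaussian with covariance at most $2\eta I_N$. Except with probability $e^{-cN}$, we have $\|Z'\|^2\le N/2$, and then at least half of the coordinates of $Z'$ are at least $-1$.

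For large $t$, each such coordinate of the sum exceeds $(1+\eta)t$ as soon as $Z_i>(1+2\eta)t$. These events are independent, and each has probability at least $p=e^{-(1+5\eta)t^2/2}$. The probability in the lemma is therefore at most $e^{-Np/2}+e^{-cN}+e^{-\eta^2N/2}$. The first term is the largest once $t\ge t_0(\eta)$. ∎
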